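# Factorized Monte-Carlo tree search can need doubly exponential time on linear rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Grill et al. (2020) replace AlphaZero's selection rule by sampling from the exact solution of a regularized policy optimization problem. For $m$-dimensional actions, they keep one table of average returns per dimension. We show that this search can need $2^{2^m}$ simulations at depth one, with two bins per dimension and a deterministic linear reward. The result holds for every regularization multiplier of order $N^{-1/2}$. With zero-initialized tables and a prior whose masses are only polynomially small, the loss of the visit distribution stays above $(m\log N)^{-O(1)}$ at all budgets $2\le N\le 2^{2^m}$, with high probability. With the uniform prior, the expected regret at $N=2^{2^m}$ can be $N^{1-o(1)}$. We also prove a nearly matching upper bound for rewards whose weights decay geometrically, as those of our examples do. On the same examples, a search that ignores the factorization needs only $2^{O(m\log m)}$ simulations.

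## 1 Introduction

Monte-Carlo tree search (MCTS) is the planning component of AlphaZero and MuZero (Silver et al., 2018; Schrittwieser et al., 2020). Grill et al. (2020) showed that its visit distribution $\hat\pi$ tracks the solution $\bar\pi$ of a regularized policy optimization problem, and proposed to search, act and learn with $\bar\pi$ itself. Large action spaces are one of their main applications. There, they replace the table of $K^m$ joint actions by $m$ tables of $K$ entries, in order to remove the exponential dependence on $m$.

Separate tables cannot represent interactions between dimensions. The natural case in which to seek a guarantee is therefore a linear reward, where each dimension has a best choice whatever the others do. Even then, deterministic selection can fail, because identical tables make identical choices forever. The usual remedy is randomization (Asik et al., 2023), which sampling from $\bar\pi$ provides.

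Our main contribution is a lower bound for this most favorable case. With a linear reward and independent sampling from $\bar\pi$, the required budget can be *doubly* exponential in $m$. The factorization can thus cost far more than the enumeration it avoids. Doubly exponential lower bounds for MCTS were known in terms of the depth of the tree (Coquelin and Munos, 2007; Orseau and Munos, 2024), whereas our trees have depth one. Our second contribution is an upper bound showing that the top exponent $m$ is correct up to $O(\log m)$ for our examples.

Section 2 recalls the algorithm. Section 3 states the bounds and explains the construction. Section 4 compares the algorithm with two alternatives and relates the results to earlier work. The appendices contain the proofs.

## 2 Background

### 2.1 Search with the regularized policy

Consider a node with action set $\mathcal A$, prior $\pi>0$, search values $\mathbf q$ and $N$ visits. Grill et al. (2020) define $\bar\pi$ as the maximizer of $\mathbf q^{\mathsf T}\mathbf y-\lambda_N\mathrm{KL}[\pi,\mathbf y]$ over the simplex. Explicitly,

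$$\bar\pi(a)=\frac{\lambda_N\,\pi(a)}{\alpha-\mathbf q_a},\qquad \lambda_N=\frac{c\sqrt N}{|\mathcal A|+N},\tag{1}$$

where $c>0$ is a constant and $\alpha>\max_a \mathbf q_a$ normalizes $\bar\pi$. Their SEARCH variant samples from $\bar\pi$ in each simulation. Their ACT and LEARN variants use the final $\bar\pi$ at the root, where AlphaZero uses $\hat\pi$.

### 2.2 Factorized search

In Appendix B.2 of that paper, each action dimension has its own prior, counts and Q-table. The dimensions choose their bins independently, and the common return is backed up into every chosen bin. The tables are described there as marginals of the joint table under the visit distribution. Accordingly, we take each entry to be the mean return of the simulations that used its bin. We call SEARCH with these tables *factorized search*.

## 3 A doubly exponential lower bound

### 3.1 Notation

The tree has depth one and its actions are $a\in\{0,1\}^m$, with coordinates $0,\dots,m-1$. A *linear reward* is

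$$R(a)=1-\ell(a),\qquad \ell(a)=\sum_i w_i(1-a_i),\qquad w_i>0,\quad \sum_i w_i\le \tfrac12.\tag{2}$$

The optimal action is $(1,\dots,1)$ and the smallest gap is $w_{\min}=\min_i w_i$. The reward is *steep* if $w_{i+1}\le w_i/5$ for all $i$. For a distribution over actions, $R$ and $\ell$ denote expectations.

A *bin* is a pair $u=(i,b)$, and $u'=(i,1-b)$ is its opposite. An action $a$ *uses* $u$ if $a_i=b$. The prior masses are positive, with $\pi(u)+\pi(u')=1$ and minimum $\pi_{\min}$. Among the first $t$ simulations, $n_t(u)$ use $u$, and their mean reward is $Q_t(u)$. An untried bin has the pessimistic value $Q_t(u)=0$.

The first simulation samples from $\bar\pi_0=\pi$. For $t\geq1$, simulation $t+1$ samples the coordinates of its action $a_{t+1}$ independently from

$$\bar\pi_t(u)=\frac{\lambda_t\,\pi(u)}{\alpha_{t,i}-Q_t(u)}.\tag{3}$$

The multiplier $\lambda_t$ is shared by all coordinates and may depend on the past. We only require that, for some integer $\gamma\ge1$,

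$$\frac1{\gamma\sqrt t}\le\lambda_t\le\frac\gamma{\sqrt t}.\tag{4}$$

The regret is $L_N=\sum_{t\le N}\ell(a_t)$. By linearity, $L_N/N$ is the loss of the visit distribution $\hat\pi_N(u)=n_N(u)/N$. Adding one visit to each bin, as Grill et al. do, divides this loss by at most three.

**Remark.** Eq. 4 covers the multiplier of Eq. 1 with $|\mathcal A|=2$ and any $c$. Our lower bounds also cover min-max normalization over all table entries. Indeed, normalization multiplies $\lambda_t$ by the range of the entries. In our examples this range lies in $[1/8,1]$, since the two entries of coordinate $0$ always differ by at least $1/8$.

### 3.2 Main results

Below, $\kappa$ is a constant that depends only on $\gamma$. The statements hold for every $m\ge2$, every $\delta\in(0,1)$ and all multipliers satisfying Eq. 4.

**Theorem 1.** *There are a steep linear reward and a prior, depending only on $m,\delta,\gamma$, such that*

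$$\pi_{\min}\ge(\delta/m)^\kappa,\qquad w_{\min}\ge(\delta/m)^\kappa\,2^{-\kappa m},$$

*and such that factorized search satisfies the following with probability at least $1-\delta$, where $\varepsilon_N=\big(\delta/(m\log_2N)\big)^\kappa$.*

*(i) For all $2\le N\le2^{2^m}$, we have $L_N/N\ge\max(\varepsilon_N,\,w_{\min}/30)$.*

*(ii) For all $(m/\delta)^\kappa\le N\le2^{2^m}$ outside at most $m$ random intervals of the form $(t,6t)$, we have $\ell(\bar\pi_N)\ge\varepsilon_N$, and $\bar\pi_N$ gives the optimal action probability at most $1/100$.*

Take $\delta=1/2$ and $m=\lceil\log_2\log_2N\rceil$. The worst-case loss of the visit distribution then decays no faster than a power of $1/\log N$, already in this very small dimension.

Small prior masses serve only to start the construction. In expectation, they are unnecessary.

**Theorem 2.** *There is a steep linear reward with $w_{\min}\ge2^{-\kappa m}$ on which factorized search with the uniform prior satisfies*

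$$\mathbb E[L_N]\ge N\exp(-\kappa m^{22})\qquad\text{for all }N\le2^{2^m}.$$

*This holds for any initial table values in $[0,1]$.*

At $N=2^{2^m}$ the bound is $N^{1-o(1)}$. Hence no guarantee of the form $\mathbb E[L_N]\le 2^{2^{o(m)}}N^{1-\eta}$ is possible, for any fixed $\eta>0$.

On steep rewards, the search does eventually recover.

**Proposition 1.** *For every steep linear reward and every prior, with probability at least $1-\delta$,*

$$\ell(\bar\pi_N)\le\frac{2\gamma m}{\sqrt N}\qquad\text{for all }N\ge\Big(\frac{\kappa m}{\delta\,w_{\min}\pi_{\min}}\Big)^{6\cdot2^m}.$$

For fixed $\delta$ and $\gamma$, the delay on the example of Theorem 1 therefore lies between $2^{2^m}$ and $2^{2^{m+O(\log m)}}$.

### 3.3 Tracking error as a source of bias

This subsection gives intuition and is not used in the proofs. Let $\bar R_t$ be the mean reward of the first $t$ simulations, and let $u=(i,1)$. Once both bins have been tried, coordinate $i$ prefers its correct bin exactly when $D_t=n_t(u)(Q_t(u)-\bar R_t)$ is positive. The update formula for an empirical covariance gives

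$$\mathbb E[D_{t+1}-D_t\mid\text{past}]=\frac t{t+1}\Big[w_i\,\bar\pi_t(u)\bar\pi_t(u')+\big(\bar\pi_t(u)-\hat\pi_t(u)\big)\big(R(\bar\pi_t)-\bar R_t\big)\Big].\tag{5}$$

The first term is the true signal. The second is the tracking error $\bar\pi-\hat\pi$, multiplied by the recent progress of *all* coordinates. A bin whose visit share is catching up with $\bar\pi$ is thus credited with improvements made elsewhere. This resembles hitchhiking in population genetics (Maynard Smith and Haigh, 1974).

Our construction makes this happen repeatedly. Whenever the heaviest wrong coordinate is corrected, all lighter coordinates switch too, including those that were right. For $m=5$, the dominant action evolves as

$$01010\to10101\to11010\to11101\to11110\to11111.$$

Suppose that a switch occurs at time $\tau$. Each abandoned bin then holds about $\tau$ samples taken at the old, lower reward level. At least a comparable number of new samples is needed to outweigh them. An apparently inferior bin receives only about $\sqrt t$ samples by time $t$, so the next switch waits until roughly $\tau^2$. Moreover, the abandoned bins all carry nearly the same deficit and recover together. When the next coordinate is corrected, the others are catching up and switch with it. The randomness does not break this synchrony, because each switch restores it.

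## 4 Algorithmic consequences

### 4.1 Advantage of the joint table

**Proposition 2.** *Run SEARCH on a linear reward with one zero-initialized entry per joint action, the product prior and the multiplier of Eq. 1. If $p$ is the prior mass of the optimal action, then $\mathbb E[L_N]\le2c\sqrt N+O_c(2^m+p^{-2})$.*

On the example of Theorem 1 with fixed $\delta$, the joint table brings the expected loss below $w_{\min}/100$ within $2^{O(m\log m)}$ simulations. On the example of Theorem 2, its expected regret at $N=2^{2^m}$ is $O(\sqrt N)$.

### 4.2 A repair of the factorized tables

At depth one, changing the back-up removes the problem. The next statement applies standard tools, namely importance weighting (Auer et al., 2002) and the analysis of log-barrier regularization (Foster et al., 2016; Wei and Luo, 2018).

**Proposition 3.** *Let $\hat\ell_r(u)=\mathbb 1\{a_r\text{ uses }u\}\,\ell(a_r)/\bar\pi_{r-1}(u)$. In Eq. 3, replace $Q_t(u)$ by $1-\frac1t\sum_{r\le t}\hat\ell_r(u)$ and take $\lambda_t=c\sqrt t/(2+t)$. For every linear reward,*

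$$\mathbb E[L_N]\le m\Big(2+c\sqrt N\log N+\frac{3\sqrt N}{c\,\pi_{\min}}\Big).$$

This variant keeps the same regularizer and the same $2m$ entries. The delay is therefore caused by averaging returns under the visit distribution.

### 4.3 Connections with earlier lower bounds

**Tree search.** Building on Coquelin and Munos (2007), Orseau and Munos (2024) prove a lower bound of $2^{2^{D-O(\log D)}}$ for AlphaZero on a chain of depth $D$. The idea that square-root exploration squares a waiting time comes from these works. In their proofs, each squaring takes one level of the tree. Here all squarings occur at a single node, and the main task is to show that each one prepares the next.

**Independent learners.** Asik et al. (2023) describe the synchronization of deterministic rules in decoupled MCTS. Correlated exploration is also known to sustain dominated actions in pricing games and the prisoner's dilemma, including for some randomized learners (Hansen et al., 2021; Banchio and Mantegazza, 2023; Douglas et al., 2026). In those games, a player's dominant action harms the other player. Our coordinates share one reward, so a correct choice benefits all of them. Naïve sampling (Ontañón, 2017) uses the same marginal averages as factorized search, but its guarantees rely on constant-rate exploration and an additional joint table.

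**Potential games.** Anagnostides et al. (2026) show that fictitious play can take doubly exponential time in a common-payoff game with binary actions. Their payoff encodes an exponentially long path of unilateral improvements. With our payoff, every such path has length at most $m$, and one round of best responses solves the game.

**Conclusion.** Factorized search with the exact regularized policy can take doubly exponential time on linear rewards. Our results concern a single search with a fixed prior and two bins per dimension. The constants are very large, so the results do not contradict the small-budget experiments of Grill et al. They bound the policies that the search returns, and do not exclude that the optimal action is sampled along the way. We leave open whether Theorem 1 holds with the uniform prior, and whether Proposition 1 extends to all linear rewards.

## A Derivations for Section 3

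### A.1 Proof of Theorems 1 and 2

Fix the constants

$$\theta=\frac1{20\gamma^2},\qquad \Xi=\frac{40}\theta,\qquad C=3^{\Xi+1},\qquad \nu=\frac2C,\qquad P=\Big\lceil\frac{P_0m}\delta\Big\rceil,$$

where $P_0\ge C$ is sufficiently large and depends only on $\gamma$. In particular, $\nu<10^{-3}$ and $P\ge100\gamma^2m/\delta$.

For a bin $u$ of coordinate $i$, define

$$\mu_t(u)=1-Q_t(u),\qquad G_t(u)=\big(\mu_t(u)-\mu_t(u')\big)^+,\qquad x_t(u)=\alpha_{t,i}-Q_t(u).$$

The probabilities in Eq. 3 sum to one, so $\alpha_{t,i}$ exceeds the larger entry by at most $\lambda_t$. Hence

$$G_t(u)\le x_t(u)\le G_t(u)+\lambda_t\le2\gamma.\tag{6}$$

By Eq. 4, the *clock* $\Lambda(s,t)=\sum_{r=s}^{t-1}\lambda_r$ satisfies

$$\tfrac2\gamma(\sqrt t-\sqrt s)\le\Lambda(s,t)\le2\gamma\sqrt t.\tag{7}$$

We now state three lemmas, which are proved in Section A.2.

**Lemma 1.** *Fix $t_0\ge1$. Given the first $t_0$ simulations, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds for all $t_0\le s\le t$ and all bins $u,v$. Write $\bar n=\max(P,n_t(u))$.*

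*(i) $\Big|\sum_{r=s}^{t-1}\mathbb 1\{a_{r+1}\text{ uses }u\}\,x_r(u)-\pi(u)\Lambda(s,t)\Big|\le4\gamma\bar n^{2/3}$.*

*(ii) Suppose that $G_r(v)\ge g>0$ for $s\le r<t$. Among simulations $s+1,\dots,t$, at most $(6\gamma/g)\max(P,t)^{2/3}$ use $v$. If $u$ belongs to another coordinate, at most $(4\gamma/g)\bar n^{2/3}$ use both $u$ and $v$.*

Coordinate $k$ is *settled from time $s$* if $G_t(k,0)\ge w_k/2$ for all $t\ge s$. Since $\mu_t(k,0)\ge w_k$ always holds, it suffices that $\mu_t(k,1)\le w_k/2$ for all $t\ge s$.

The *debt* of a bin $u$ at level $j$ is the loss charged to it by the first $j$ coordinates:

$$h^j_t(u)=\sum_{r\le t}\mathbb 1\{a_r\text{ uses }u\}\sum_{k<j}w_k(1-a_{r,k}).$$

Suppose that all $k<j$ are settled from time $s\ge t_0$, and that $u$ belongs to a coordinate $i\ge j$. On $\mathcal E$, Lemma 1(ii) gives, for $t\geq s$,

$$0\le h^j_t(u)-h^j_s(u)\le8\gamma m\,\bar n^{2/3}\le P\bar n^{2/3}.\tag{8}$$

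Both examples have weights

$$w_0=\tfrac14,\qquad w_i=w_1C^{1-i}\quad(i\ge1),\qquad w_1\le\tfrac1{4C}.\tag{9}$$

These weights are steep and satisfy $\sum_{k>j}w_k\le\nu w_j$. In particular, coordinate $0$ is settled as soon as the bin $(0,1)$ has been used.

In *stage* $j\in\{1,\dots,m-1\}$, the *challenger* $u_i$ of a coordinate $i\ge j$ is $(i,1)$ if $i-j$ is even, and $(i,0)$ otherwise. The prior is *balanced* if, in every stage $j$, we have $(1-\theta)\pi(u_j)\le\pi(u_i)\le\pi(u_j)$ for all $i\ge j$.

**Definition 1.** Stage $j$ *opens at time $\sigma$ with debt $Z$* if the following hold.

(a) $Z\ge(P/w_j)^{20}$, and every $k<j$ is settled from time $\sigma$.

(b) For every $i\ge j$, both bins have count at least $Z$ at time $\sigma$, and
$$|h^j_\sigma(u_i)-Z|\le Z^{3/4},\qquad h^j_\sigma(u_i')\le Z^{3/4}.$$

(c) The numbers $\xi_i=\log\frac{Z}{w_j\,n_\sigma(u_i)}$ satisfy $\xi_j\ge\Xi$ and $\xi_j-1\le\xi_i\le(1+\theta)\xi_j$ for all $i\ge j$.

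**Lemma 2.** *Assume Eq. 9 and a balanced prior. On $\mathcal E$, suppose that stage $j$ opens at time $\sigma\ge t_0$ with debt $Z$. Then there is a time $\tau>\sigma$ with $\tau\ge Z^2$ such that:*

*(i) $L_N\ge w_jN/30$ for $\sigma\le N\le3\tau$;*

*(ii) $\bar\pi_N(j,1)\le1/100$ for $\sigma\le N\le\tau/2$;*

*(iii) if $j<m-1$, stage $j+1$ opens at time $3\tau$ with debt $w_j\tau$.*

For Theorem 1, set $d=15+9/\theta$, $w_1=P^{-d}$ and $S=P^{22d}$. Give the bin $(i,i\bmod2)$ prior mass $1-\rho_i$, where

$$\rho_0=S^{-1/2},\qquad\rho_1=P^{-5}S^{-1/2},\qquad\rho_i=P^{-3}S^{-1/2}\quad(i\ge2).$$

This prior is balanced. In stage $1$ the challengers have masses $1-\rho_i$, and in each later stage they have equal masses.

**Lemma 3.** *For this reward and prior, with probability at least $1-\delta$, the event $\mathcal E$ holds with $t_0=1$, stage $1$ opens at time $\sigma_1=3SP^{12}$, and $L_N\ge w_1N$ for all $N\le\sigma_1$.*

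**Proof of Theorem 1.** Work on the event of Lemma 3. Lemma 2 gives successive stages $j=1,\dots,m-1$, with $\sigma_{j+1}=3\tau_j$ and $Z_{j+1}\ge w_jZ_j^2$. The numbers $Y_j=w_jZ_j/C$ satisfy $Y_1\ge16$ and $Y_{j+1}\ge Y_j^2$. Therefore

$$\sigma_j\ge Z_j\ge Y_j\ge2^{2^{j+1}}.\tag{10}$$

In particular, the intervals $[\sigma_j,3\tau_j)$ cover all $N$ with $\sigma_1\le N\le2^{2^m}$. In the $j$th interval we have $j\le\log_2\log_2N$, so

$$w_j\ge P^{-d}(\log_2N)^{-\log_2C}.$$

Parts (i) and (ii) follow from the corresponding parts of Lemma 2, with exceptional intervals $(\tau_j/2,3\tau_j)$. Lemma 3 covers $N\le\sigma_1$ in part (i). Since $m/\delta\ge2$, all constants and fixed powers of $P$ are absorbed by choosing $\kappa$ large. ∎

**Proof of Theorem 2.** Take $\delta=1/2$, $w_1=1/(4C)$ and $T=4(P/w_1)^{20}=O(m^{20})$. Consider the event that the first $T$ simulations play $(0,1,0,1,\dots)$ and the next $T$ play its complement. By Eqs. 3, 4 and 6, each prescribed bin has conditional probability at least $1/(4\gamma^2\sqrt{2T})$, whatever the initial values in $[0,1]$. The event thus has probability at least $\exp(-O(m^{21}\log m))$.

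On this event, all bins have been tried by time $2T$, and $L_N\ge N/8$ for $N\le2T$. Stage $1$ opens at time $2T$ with debt $T/4$. Indeed, all counts equal $T$, the debts are exactly $T/4$ and $0$, and every $\xi_i$ equals $\log C$.

The uniform prior is balanced. Apply Lemma 1 with $t_0=2T$, and then Lemma 2 and Eq. 10. With conditional probability at least $3/4$, we obtain $L_N\ge w_{m-1}N/30$ for all $N\le2^{2^m}$. Since $w_{m-1}=C^{1-m}/4$, the theorem follows. ∎

### A.2 Proofs of Lemmas 1 to 3

**Proof of Lemma 1.** We use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded by one in absolute value, and has predictable quadratic variation $W$, then for all $z,V>0$,

$$\mathbb P(\exists t:\ |M_t|\ge z,\ W_t\le V)\le2\exp\Big(-\frac{z^2}{2(V+z)}\Big).$$

Let $X_t$ be the partial sums of adapted $[0,1]$-valued variables, and let $A_t$ be the partial sums of their conditional means. For $M=X-A$, we have $W_t\le A_t$. Apply the inequality with $V=2^kP$ and $z=V^{2/3}/4$ for all $k\ge0$. The total failure probability is at most $\sum_k2\exp(-(2^kP)^{1/3}/40)\le P^{-3}$.

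Outside this failure event, $|X_t-A_t|\le\frac14(2\max(P,A_t))^{2/3}$ for all $t$. This implies $\max(P,A_t)\le2\max(P,X_t)$, and hence

$$|X_t-A_t|\le\max(P,X_t)^{2/3}\qquad\text{for all }t.\tag{11}$$

First take the variables $\mathbb 1\{a_{r+1}\text{ uses }u\}\,x_r(u)/(2\gamma)$ for $r\ge t_0$. By Eq. 3, their conditional means are $\lambda_r\pi(u)/(2\gamma)$, and their partial sums are at most $n_t(u)$. Using Eq. 11 at times $s$ and $t$ proves (i). The first claim of (ii) follows from (i) applied to $v$, since $x_r(v)\ge g$ and $\Lambda(s,t)\le2\gamma\sqrt t$.

Next take the variables $\mathbb 1\{a_{r+1}\text{ uses }u\text{ and }v\}$, revealing the coordinate of $u$ first in each simulation. By independence, their conditional means are $\mathbb 1\{a_{r+1}\text{ uses }u\}\,\bar\pi_r(v)$. For $s\le r<t$, at most $\bar n$ of these are nonzero, and each is at most $\gamma/(g\sqrt r)$. Their sum is thus at most $2\gamma\sqrt{\bar n}/g$. Eq. 11 adds an error of at most $2\bar n^{2/3}$. We may assume $g\le1$, so the second claim of (ii) follows.

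We used at most $4m^2$ sequences, and $4m^2P^{-3}\le\delta/2$. ∎

**Proof of Lemma 2.** The argument is deterministic on $\mathcal E$. Write $w=w_j$. By (a),

$$P^2n^{3/4}\le\nu w^2n\qquad\text{for all }n\ge Z.\tag{12}$$

We use this to absorb the errors of Lemma 1. Since $\sigma\ge Z$, it also gives $\lambda_t\le\nu w$ for $t\ge\sigma$.

For a bin $u$ of a coordinate $i\ge j$, let $\phi_t(u)$ be the fraction of its simulations that use $(j,0)$. Split its mean loss among coordinates below, equal to and above $j$. By (b) and Eqs. 8, 9 and 12, for all $t\ge\sigma$,

$$\Big|\mu_t(u)-w\phi_t(u)-\frac{Z}{n_t(u)}\mathbb 1\{u=u_i\}\Big|\le2\nu w.\tag{13}$$

*Step 1: counts and clocks.* Define

$$y_i(t)=\frac{w\,n_t(u_i)}Z,\qquad\Lambda_i(t)=\frac{\pi(u_i)\Lambda(\sigma,t)}Z.$$

Then $y_i(\sigma)=e^{-\xi_i}\ge w$, and each use of $u_i$ raises $y_i$ by $w/Z$. For a nonincreasing function $F$, Lemma 1(i) gives

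$$\begin{aligned}x_r(u_i)\ge wF(y_i(r))\text{ on }[\sigma,t)&\ \Longrightarrow\ \Lambda_i(t)\ge\int_{y_i(\sigma)}^{y_i(t)}F-\nu y_i(t),\\ x_r(u_i)\le wF(y_i(r))\text{ on }[\sigma,t)&\ \Longrightarrow\ \Lambda_i(t)\le\int_{y_i(\sigma)}^{y_i(t)}F+2\nu y_i(t),\end{aligned}\tag{14}$$

where the second line assumes $0\le F(y)\le1/y+2$. To see this, divide Lemma 1(i) by $Z$. Its error becomes at most $\nu y_i(t)$, and its sum is compared with a left Riemann sum of $F$. That Riemann sum is at least the integral. In the second case, it exceeds the integral by at most $(w/Z)F(y_i(\sigma))\le2/Z\le\nu y_i(t)$.

By Eqs. 6 and 13, we always have $x_t(u_i)\le w(1/y_i(t)+2)$. Hence

$$\Lambda_i(t)\le\xi_i+\log y_i(t)+3y_i(t)\le\xi_i+4y_i(t).\tag{15}$$

In particular, $y_j(t)\to\infty$. Let $\tau$ be the first time at which $y_j\ge4$. Then $\tau>\sigma$ and $y_j(\tau)\le5$.

*Step 2: coordinate $j$ is corrected late.* We have $\phi_t(u_j)=0$ and $\phi_t(u_j')=1$. By Eq. 13,

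$$\big|G_t(u_j)-w(1/y_j(t)-1)^+\big|\le4\nu w.$$

Apply Eq. 14 with $F(y)=(1/y-1)^+\pm5\nu$. For $\sigma\le t\le\tau$, this gives

$$\Big|\Lambda_j(t)-\int_{e^{-\xi_j}}^{y_j(t)}(1/y-1)^+\,dy\Big|\le35\nu,\qquad\text{and so}\qquad|\Lambda_j(\tau)-(\xi_j-1)|\le0.1.\tag{16}$$

By Eq. 7, $2\gamma\sqrt\tau\ge Z\Lambda_j(\tau)\ge2\gamma Z$, so $\tau\ge Z^2$. For $t\ge\tau$, Eq. 13 gives $\mu_t(j,1)\le w/4+2\nu w\le w/2$. Thus coordinate $j$ is settled from time $\tau$.

For $\sigma\le N\le3\tau$, put $M=\min(N,\tau)\ge N/3$. Then

$$L_N\ge h^j_\sigma(u_j)+w\,n_M(j,0)\ge Z/2+(wM-5Z)^+\ge wM/10,$$

which proves (i).

For $\sigma\le N\le\tau/2$, Eq. 7 gives $\Lambda(N,\tau)\ge\sqrt\tau/(2\gamma)\ge5\theta\Lambda(\sigma,\tau)$. Hence $\Lambda_j(N)\le(1-5\theta)\xi_j\le\xi_j-200$. If $y_j(N)\ge1/2$, Eq. 16 would give $\Lambda_j(N)\ge\xi_j-2$. Therefore $y_j(N)<1/2$ and $G_N(u_j)\ge w/2$. It follows that $\bar\pi_N(u_j)\le2\lambda_N/w\le2\nu$, which proves (ii).

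*Step 3: lighter coordinates do not switch first.* Fix $i>j$. We claim that $y_i(\tau)<2$. Otherwise, let $t_1\le\tau$ be the first time at which $y_i\ge2$, so that $y_i(t_1)\le3$. We show by induction on $t\in[\sigma,t_1)$ that

$$G_t(u_i)\ge w\Big(\frac{1-e^{-\xi_j}}{y_i(t)}-5\nu\Big)\ge\frac w4.\tag{17}$$

Suppose that this holds on $[\sigma,t)$. Use Lemma 1(ii), Eq. 12 and $n_t(u_j)\le5Z/w$. The number of simulations up to time $t$ that use both $u_i$ and $u_j$ is at most

$$n_\sigma(u_j)+\frac{16\gamma}w\,n_t(u_j)^{2/3}\le e^{-\xi_j}\frac Zw+\nu Z.$$

Dividing by $n_t(u_i)\ge Z$ gives $\phi_t(u_i)\ge1-e^{-\xi_j}/y_i(t)-\nu$. Since $\phi_t(u_i')\le1$, Eq. 13 yields Eq. 17 at time $t$.

Now Eq. 14 and (c) give

$$\Lambda_i(t_1)\ge(1-e^{-\xi_j})(\xi_i+\log2)-18\nu\ge\xi_j-\tfrac12.$$

However, balance and Eq. 16 give $\Lambda_i(t_1)\le\Lambda_j(\tau)\le\xi_j-0.9$. This contradiction proves the claim.

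Consequently, $n_\tau(u_i)\le2Z/w$. At least $\tau-7Z/w\ge0.9\tau$ of the first $\tau$ simulations therefore use both $u_i'$ and $(j,0)$.

*Step 4: lighter coordinates switch soon afterwards.* By Eq. 7, $\Lambda(\tau,2\tau)\ge0.8\sqrt\tau/\gamma\ge8\theta\Lambda(\sigma,\tau)$. With balance and Eq. 16, this gives

$$\Lambda_i(2\tau)\ge(1-\theta)(1+8\theta)(\xi_j-1.1)\ge(1+6\theta)\xi_j-2.$$

Eq. 15 and (c) then give $4y_i(2\tau)\ge5\theta\Xi-2$, so $y_i(2\tau)\ge40$.

Let $2\tau\le t\le3\tau$ and $n=n_t(u_i)\ge40Z/w$. Coordinate $j$ is settled from time $\tau$, so Step 3 and Lemma 1(ii) give

$$\phi_t(u_i)\le\frac{2Z/w+(8\gamma/w)n^{2/3}}n\le\frac1{20}+\nu.$$

Hence $\mu_t(u_i)\le w/10$ by Eq. 13. On the other hand, Step 3 gives $\mu_t(u_i')\ge0.9w\tau/(3\tau)=0.3w$. Thus $G_t(u_i')\ge w/5$ throughout $[2\tau,3\tau]$.

By Lemma 1(ii), at most $(30\gamma/w)(3\tau)^{2/3}\le0.1\tau$ of the simulations $2\tau+1,\dots,3\tau$ use $u_i'$. The two counts sum to $3\tau$, so

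$$n_{3\tau}(u_i),\ n_{3\tau}(u_i')\in[0.9\tau,\,2.1\tau].\tag{18}$$

*Step 5: the next stage opens.* The challengers of stage $j+1$ are the bins $u_i'$ with $i>j$. We check Definition 1 at time $3\tau$ with debt $Z'=w\tau$.

For (a), all coordinates up to $j$ are settled, and $Z'\ge wZ^2\ge C^{20}Z\ge(P/w_{j+1})^{20}$.

For (b), the counts exceed $Z'$ by Eq. 18. By Eq. 8, both bins have $h^j_\tau\le2Z+P\tau^{2/3}$. By Step 3, the difference $h^{j+1}_\tau-h^j_\tau$ lies in $[Z'-7Z,Z']$ for $u_i'$, and in $[0,2Z]$ for $u_i$. By Eq. 8 again, $h^{j+1}$ grows by at most $P(3\tau)^{2/3}$ between $\tau$ and $3\tau$. Both errors in (b) are therefore at most

$$7Z+P\tau^{2/3}+P(3\tau)^{2/3}\le4P\tau^{2/3}\le(w\tau)^{3/4},$$

where we used $Z\le\sqrt\tau$ and $\tau^{1/12}\ge(P/w)^3$.

For (c), the new value of $\xi_i$ is $\log C-\log(n_{3\tau}(u_i')/\tau)$. By Eq. 18, each such value is at least $\log C-1\ge\Xi$, and any two differ by less than $1\le\theta\Xi$. This proves (iii). ∎

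**Proof of Lemma 3.** Write $u_i=(i,i\bmod2)$ for all $i\ge0$. For $i\ge1$, this is the challenger of stage $1$. Let $T_i$ be the index of the first simulation that uses $u_i'$.

For $1\le t<T_i$, we have $1/2\le x_t(u_i')\le2\gamma$, because all rewards are at least $1/2$. Summing the resulting bounds on $\bar\pi_t(u_i')$ gives

$$\mathbb P(T_i\le t)\le5\gamma\rho_i\sqrt t,\qquad\mathbb P(T_i>t)\le\exp\big(-\rho_i(\sqrt t-1)/\gamma^2\big).$$

Thus, except with probability $6\gamma m/P$,

$$SP^{-2}<T_0\le SP^2,\qquad SP^4<T_i\le SP^8\quad(i\ge2),\qquad SP^8<T_1\le SP^{12}.\tag{19}$$

Coordinate $0$ is settled from time $T_0$. Fix $i\ge1$, and consider a simulation after time $\max(T_0,S)$ that is among the first $P^{48}$ to use $u_i'$. Given the past and the choice in coordinate $i$, it uses $(0,0)$ with probability at most $8\gamma/\sqrt S$. Except with probability $8\gamma mP^{48}/\sqrt S\le1/P$, no such simulation uses $(0,0)$, for any $i$.

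These events and $\mathcal E$ hold together with probability at least $1-\delta$. Assume them, and set $\sigma=\sigma_1$ and $Z=T_0/4$. Condition (a) holds because $Z\ge P^{22d-3}\ge(P/w_1)^{20}$.

Let $i\ge1$ and $T_i\le t\le\sigma$. The mean debt $h^1_t(u_i')/n_t(u_i')$ is zero while the count is at most $P^{48}$. For larger counts it is at most $P^{-15}$, by Eq. 8 with $s=T_0$. Hence $\mu_t(u_i')\le P^{-15}+2w_1\le2P^{-15}$. In contrast, the first $T_0-1$ simulations all use $u_i$ and $(0,0)$, so

$$\mu_t(u_i)\ge\frac{T_0-1}{4\sigma}\ge\frac{P^{-14}}{12}.$$

Therefore $G_t(u_i)\ge P^{-15}$ on $[T_i,\sigma]$. By Lemma 1(ii), the bin $u_i$ is used at most $6\gamma P^{15}\sigma^{2/3}\le T_i$ further times up to $\sigma$. This gives

$$T_i-1\le n_\sigma(u_i)\le2T_i.\tag{20}$$

By Eqs. 19 and 20, both counts exceed $Z$. At time $T_0$, the debts of $u_i$ and $u_i'$ are $Z-1/4$ and $0$. By Eq. 8, the errors in (b) are at most

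$$\tfrac14+P\sigma^{2/3}\le P^{10}S^{2/3}\le Z^{3/4}.$$

Eqs. 19 and 20 also give

$$\xi_1\ge(d-15)\log P=\frac9\theta\log P\ge\Xi,\qquad-\log2\le\xi_i-\xi_1\le9\log P\le\theta\xi_1,$$

which is (c). Finally, for $N\le\sigma$, we have $L_N\ge\min(N,T_0-1)/4\ge NP^{-14}/12\ge w_1N$. ∎

### A.3 Proof of Proposition 1

Work on $\mathcal E$ with $t_0=1$. Put $B=\lceil P/(w_{\min}\pi_{\min})\rceil$, $s_0=B^4$ and $s_{j+1}=(Bs_j)^2$, so that $B^2s_j=B^{6\cdot2^j}$. We show by induction that all $k<j$ are settled from time $s_j$. The case $j=0$ is empty.

Let $s=s_j$, $u=(j,1)$ and $t\ge s_{j+1}$. Lemma 1(i) and Eqs. 6 and 7 give

$$6\gamma\max(P,n_t(u))\ge\pi_{\min}\Lambda(s,t)\ge\pi_{\min}Bs/\gamma.$$

Since $P\ge48\gamma^2$ and $s>P$, this forces $n=n_t(u)\ge8s/w_j$. Steepness gives $\sum_{k>j}w_k\le w_j/4$. By Eq. 8,

$$\mu_t(u)\le\frac sn+\frac P{n^{1/3}}+\frac{w_j}4\le\frac{w_j}8+\frac P{B^{4/3}}+\frac{w_j}4\le\frac{w_j}2.$$

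Hence coordinate $j$ is settled from time $s_{j+1}$.

For $N\ge s_m$, Eqs. 3 and 6 now give $w_i\,\bar\pi_N(i,0)\le2\lambda_N$ for every $i$. Summing over $i$ concludes the proof. ∎

## B Derivations for Section 4

**Proof of Proposition 2.** We always have $\alpha\le1+\lambda_t\le1+c$. While the optimal action is untried and $t\ge2^m$, its probability is therefore at least $cp/(2(1+c)\sqrt t)$. The index $T$ of its first use satisfies

$$\mathbb P(T>t)\le\exp\Big(-\frac{cp}{1+c}\big(\sqrt t-2^{m/2}\big)\Big),$$

so $\mathbb E[T]=O_c(2^m+p^{-2})$.

For $t\ge T$, we have $\alpha\ge1$ and $Q_t(a)\le R(a)$ for every action $a$. Thus $\alpha-Q_t(a)\ge\ell(a)$, and Eq. 1 gives $\ell(\bar\pi_t)\le\lambda_t\le c/\sqrt t$. Summing over $t$ proves the claim. ∎

**Proof of Proposition 3.** Fix a coordinate $i$, and index vectors by its two bins. The sequence $\beta_t=t\lambda_t$ is increasing and lies in $[c\sqrt t/3,\,c\sqrt t]$. The distribution $\bar\pi_t$ minimizes

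$$\Phi_t(\mathbf y)=\sum_{r\le t}\hat\ell_r^{\mathsf T}\mathbf y+\beta_t\mathrm{KL}[\pi,\mathbf y]$$

over the simplex. With $z_u=\mathbf y(u)/\bar\pi_t(u)$, the first-order condition gives

$$\Phi_t(\mathbf y)-\min\Phi_t=\beta_t\sum_u\pi(u)(z_u-1-\log z_u).$$

For $A,z>0$ and $b\ge0$,

$$A(z-1-\log z)+b(z-1)\ge A\log(1+b/A)-b\ge-\frac{b^2}{2A}.$$

Apply this with $A=\beta_t\pi(u)$ and $b=\hat\ell_{t+1}(u)\bar\pi_t(u)$. Here $b=\ell(a_{t+1})\le1$ for the bin used, and $b=0$ for the other. We obtain

$$\min\Phi_{t+1}\ge\min\Phi_t+\ell(a_{t+1})-\frac1{2\beta_t\pi_{\min}}.$$

Since $\min\Phi_1\ge0$, summing gives $L_N\le1+\Phi_N(\mathbf y)+3\sqrt N/(c\pi_{\min})$ for every $\mathbf y$.

Let $\mathbf y$ mix the point mass at $(i,1)$, with weight $1-1/N$, and the prior, with weight $1/N$. Then $\mathrm{KL}[\pi,\mathbf y]\le\log N$. By linearity and independent sampling,

$$\mathbb E\big[\hat\ell_r^{\mathsf T}\mathbf y\big]\le\mathbb E\big[\ell(a_r)-w_i(1-a_{r,i})\big]+\frac1N.$$

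Taking expectations and cancelling $\mathbb E[L_N]$ yields

$$\mathbb E\sum_{r\le N}w_i(1-a_{r,i})\le2+c\sqrt N\log N+\frac{3\sqrt N}{c\,\pi_{\min}}.$$

Summing over $i$ concludes the proof. ∎
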